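# Accelerated Empirical Risk Minimization with Convexity Only on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADMM and its accelerated stochastic variants evaluate the loss at points that violate the linear constraint. Their analyses require convexity at such points and pay for the smoothness constant $M$ of the loss on the whole space. We ask what the behaviour of the loss off the feasible set really costs. Let the loss be $L$-smooth and $\mu$-strongly convex on the feasible set only, let $\kappa=L/\mu$, and let $\kappa_A$ be the condition number of the constraint matrix. We show that linear-span methods need exactly $\Theta(\kappa_A\sqrt\kappa\,\log(2M/L)\log(1/\epsilon))$ rounds of multiplication by that matrix. Thus convexity off the feasible set does not help, and $M$ costs one logarithm. If each round may multiply only one vector, we attain the same bound up to a factor $2^{\log^*\kappa}$. The best earlier bound known to us has $\log(\kappa M/L)$ in place of $\log(2M/L)$. We also obtain an accelerated rate for nonsmooth regularizers without strong convexity.

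---

The Alternating Direction Method of Multipliers (ADMM) is a standard solver for Empirical Risk Minimization (ERM) under a constraint $Ax+By=c$. After stacking the two blocks into one variable $x$ and the two matrices into one matrix $A$, the problem reads

$$
\min_x\ f(x)+g(x)\quad\text{subject to}\quad Ax=c,\qquad f=\frac1n\sum_{i=1}^nf_i. \tag{1}
$$

Zhang et al. [1] combined variance reduction with acceleration in their ASVRG-ADMM. It achieves the rate $O(1/N^2)$ in the term that carries the smoothness constant, which they regard as the dominant term.

However, ADMM queries the losses at infeasible points, so both convexity and smoothness are imposed there. Problem (1) does not change when the losses are altered at such points. In distributed ERM, for example, each machine holds a copy of the model and the constraint makes the copies agree. Only the average loss matters, while the local losses may be nonconvex and far less smooth.

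A larger penalty is an expensive remedy. For $f=\frac\mu2x_1^2+\frac L2x_2^2+Lx_1x_3$ with the constraint $x_3=0$, the augmented Lagrangian is convex only when the penalty is at least $L^2/\mu$. This squares the condition number.

In this paper we determine the price of the losses' behaviour off the feasible set. We give two algorithms and a lower bound. The first algorithm starts from a remark in [1], that the growing snapshot weight appears to trap the iterates near the snapshot. This trapping is useful, because the infeasible part of the gradient is cheap to track while the query point hardly moves. We therefore nest the trap at several time scales. The second algorithm keeps the three-weight stochastic recursion and forecasts its query points. It attains the optimal number of rounds.

## I. Notation and Preliminaries

Norms are Euclidean, and all arguments hold in Hilbert space. Let $\mathcal F=\{x:Ax=c\}$ and let $\Pi$ be the projection onto $\mathcal F$. Let $P$ be the orthogonal projector onto $\ker A$, and $Q=I-P$. Algorithms cannot apply these maps. They know bounds $0<\sigma_-\le\sigma_+$ on the nonzero singular values of $A$, and we put $\kappa_A=\sigma_+/\sigma_-$.

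For a function $\phi$ write $\bar\phi=\phi\circ\Pi$, so that $\nabla\bar\phi(x)=P\nabla\phi(\Pi x)$.

**Definition 1 (Admissible loss).** Let $0<L\le M$. A function $\phi$ is *admissible* if $\nabla\phi$ is $M$-Lipschitz everywhere and the restriction of $\phi$ to $\mathcal F$ is convex and $L$-smooth. Then $\bar\phi$ is convex and $L$-smooth everywhere.

We assume that $f$ is admissible, $g$ is proper, closed and convex, and (1) has a solution $x^*$. For a starting point $x_0$, put

$$
R^2=\|x_0-x^*\|^2+\|Q\nabla f(x^*)\|^2/M^2 .
$$

In the *strongly convex case*, $g=0$ and $f$ is $\mu$-strongly convex on $\mathcal F$. A smooth regularizer may be included in $f$. Here $\kappa=L/\mu$, and an *$\epsilon$-solution* satisfies $\mathbb E\|x-x^*\|^2\le\epsilon R^2$. We always take $\epsilon\le1/(2\kappa)$.

A *product* applies $A$ or $A^\top$ to one vector. A *round* applies it to several vectors at once. All costs are expectations.

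Let $\lg x=\max\{1,\log_2x\}$, with $k$-fold iterate $\lg^{(k)}$. Let $\log^*x$ be the least $k\ge1$ with $\lg^{(k)}x=1$. Put $\Lambda=\lg(M/L)$.

**Blocks.** Fix a power of two $N\ge2$ and an integer $k\ge1$. Set $\ell_1=\log_2N$ and $\ell_{j+1}=\lceil2\log_2\ell_j\rceil$. Stop at the first index $h$ with $h=k$ or $\ell_h\le10$. The $\ell_j$ strictly decrease. Put

$$
N_j=2^{\ell_j},\qquad N_{h+1}=1,\qquad \eta_j=\frac{L}{64MN_j^3}.
$$

The *level-$j$ blocks* partition $\{1,\dots,N\}$ into intervals of length $N_j$. The one containing $t$ is $B_j(t)$.

Induction gives $\ell_j\le10\lg^{(j)}N$, so $h\le\log^*N$. For $j<h$ we have $\ell_j/N_{j+1}\le N_{j+1}^{-1/2}$. Therefore

$$
\sum_{j\le h}\ell_j/N_{j+1}\le3+10\lg^{(k)}N. \tag{2}
$$

For iterates $z_0,\dots,z_N$, write

$$
d_t=\|z_t-z_{t-1}\|,\qquad d(B)=\sum_{t\in B}d_t,\qquad S_t=\sum_{j\le h}N_j^{-2}\,d(B_j(t)).
$$

The linear map $d\mapsto(d(B_j(t)))_t$ has norm $N_j$, and $\sum_{j\le h}1/N_j\le1$. Hence

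$$
\|S\|\le\|d\|. \tag{3}
$$

## II. Related Work

Accelerated ADMM [2] and its variance-reduced version [1] assume convexity off $\mathcal F$. For losses that are strongly convex on the whole space, Salim et al. [3] obtain the optimal dependence on $M/\mu$.

For consensus constraints, Scaman et al. [4] left open whether the local condition number can be replaced by the global one, which is our $\kappa$. Ye et al. [5] showed that it can, even for nonconvex local losses, at the price of a factor $\log(\kappa M/L)$. That is the best earlier bound we know under our assumption. The table omits constants and the common factor $\log(1/\epsilon)$.

| Method | Convexity | Full gradients | Multiplications |
|---|---|---|---|
| [3] | everywhere | $\sqrt{M/\mu}$ | $\kappa_A\sqrt{M/\mu}$ products |
| [5], consensus | on $\mathcal F$ | $\sqrt\kappa$ | $\kappa_A\sqrt\kappa(\Lambda+\lg\kappa)$ products |
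| Theorem 2(a) | on $\mathcal F$ | $2^k\sqrt\kappa$ | $2^k\kappa_A\sqrt\kappa(\Lambda+\lg^{(k)}\kappa)$ products |
| Theorem 2(b), $n=1$ | on $\mathcal F$ | $\sqrt\kappa\log^*\kappa$ | $\kappa_A\sqrt\kappa\,\Lambda$ rounds |
| Theorem 3, lower bound | everywhere | unlimited | $\kappa_A\sqrt\kappa\,\Lambda$ rounds |

Several of our tools are known:

- Chebyshev filtering is used in [3, 4], and together with gradient tracking in [5].
- Randomized telescoping [6] was used in [7] to remove a logarithm from accelerated proximal point methods.
- Two-level acceleration appears in [8, 9], the three-weight recursion in [1, 10], and the extrapolated multiplier in [11].
- Our lower bound splits Nesterov's chain [12] between two distant sites, as in [4]. Geometric weights also produce a logarithm in the directed-network lower bound of [13].

The new step in the upper bounds is to control the movement of the query point at many time scales. Accurate filtering then causes delay only rarely.

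## III. The Algorithms

Both algorithms estimate gradients of $\bar\phi$, for admissible $\phi$, with two subroutines.

A *correction* is a pair $\omega=(r,\nu)$ of vectors in the range of $A^\top$. Its error at $x$ is

$$
E(\omega;x)=M\|x-r-\Pi x\|+\|Q\nabla\phi(\Pi x)-\nu\|.
$$

The triangle inequality gives

$$
E(\omega;x)\le E(\omega;x')+2M\|x-x'\|. \tag{4}
$$

If $\nabla\phi(x_0)=\nabla f(x_0)$, it also gives

$$
E(0;x_0)\le3M\|x_0-x^*\|+\|Q\nabla f(x^*)\|\le4MR. \tag{5}
$$

**Refine$(\phi,x,\omega,\eta)$, for $0<\eta\le1$.** Take the scaled Chebyshev polynomial $\pi$ of degree $O(\kappa_A\log(2/\eta))$ with $\pi(0)=1$ and $|\pi|\le\eta/3$ on $[\sigma_-^2,\sigma_+^2]$. Let $W=\pi(A^\top A)$ and $\tilde\pi(s)=(1-\pi(s))/s$. Compute

$$
p=x-r-\tilde\pi(A^\top A)A^\top\big(A(x-r)-c\big),\qquad v=W(\nabla\phi(p)-\nu).
$$

Return $\omega^+=(x-p,\ \nabla\phi(p)-v)$ and $v$.

**Debias.** Given an output $(\omega^{(0)},v^{(0)})$ of Refine, draw $J\ge1$ with $\Pr(J=i)=2^{-i}$. Apply Refine $J$ more times at the same point, with ratio $1/4$, obtaining $v^{(1)},\dots,v^{(J)}$. The *debiasing term* is $2^J(v^{(J)}-v^{(J-1)})$.

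For the first algorithm, let $T_j=N_j/N_{j+1}$. Identify the steps $t$ with the tuples $(s_1,\dots,s_h)$, $1\le s_j\le T_j$, in lexicographic order. Given a total weight $a>0$, put

$$
a_t=a\prod_{j\le h}\frac{2s_j}{T_j(T_j+1)},\qquad\theta_j=\frac2{s_j+1}.
$$

Then $\sum_ta_t=a$, $a_t\le2^ha/N$ and $a_t\le2a_{t-1}$.

The *snapshot* $\tilde x^j$ is the mean of the iterates $z_{t'}$, with weights $a_{t'}$, over the first $s_j-1$ level-$(j+1)$ blocks of $B_j(t)$. It is not needed when $s_j=1$. Let $j(t)$ be the largest $j$ with $t-1\in B_j(t)$, and let $j(1)=1$.

> **Algorithm 1: Nested snapshots**
>
> Initialize $z_0=x_0$, $\omega_0=0$ and $\lambda_0=\delta_0=0$. For $t=1,\dots,N$:
>
> 1. Set $q^{h+1}=z_{t-1}$, and $q^j=(1-\theta_j)\tilde x^j+\theta_jq^{j+1}$ for $j=h,\dots,1$. Set $x_t^{md}=q^1$.
> 2. Compute $(\omega_t,v)=\text{Refine}(f,x_t^{md},\omega_{t-1},\eta_{j(t)})$. Let $v_t$ be $v$ plus a fresh debiasing term.
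> 3. Set $z_t=\operatorname{prox}_{a_tg}\big(z_{t-1}-a_tv_t-A^\top(a_t\lambda_{t-1}+\delta_{t-1})\big)$.
> 4. Set $\lambda_t=\lambda_{t-1}+\beta a_t(Az_t-c)$ and $\delta_t=a_t(\lambda_t-\lambda_{t-1})$.
>
> Output $\hat x=\sum_ta_tz_t/a$.

The second algorithm treats the strongly convex case when every $f_i$ is admissible. Let $m$ and $N$ be the least powers of two with $m\ge\sqrt{\min\{n,\kappa\}}$ and $N\ge800\sqrt\kappa$. Take $k=\log^*N$ and

$$
\alpha_2=\frac1{2\sqrt\kappa},\qquad\alpha_3=\frac1{2m},\qquad\alpha_1=1-\alpha_2-\alpha_3,\qquad a=\frac1{8L\alpha_2}.
$$

Add linear terms to the $f_i$ so that $\nabla f_i(x_0)=\nabla f(x_0)$. This leaves $f$ unchanged. After one full gradient, it at most doubles the cost of a component gradient.

Draw in advance independent functions $\phi_1,\dots,\phi_N$, each the mean of $m$ independent, uniformly sampled losses. Starting from $z_0=x_0^{ag}=\tilde x=x_0$, we run

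$$
x_t^{md}=\alpha_1x_{t-1}^{ag}+\alpha_2z_{t-1}+\alpha_3\tilde x,\qquad z_t=z_{t-1}-av_t,\qquad x_t^{ag}=x_t^{md}+\alpha_2(z_t-z_{t-1}). \tag{6}
$$

After each epoch of $m$ steps, $\tilde x$ becomes the mean of that epoch's points $x_t^{ag}$.

Step $t$ has two *requests*, $(\phi_t,x_t^{md})$ and $(\phi_t,\tilde x)$. The first step of an epoch also has the request $(f,\tilde x)$. Each request carries its own correction, initially zero.

> **Algorithm 2: Look-ahead**
>
> For $t=1,\dots,N$:
>
> 1. For $j=1,\dots,h$, if $t$ begins a level-$(j+1)$ block, forecast the points of all requests in that block by running (6) with $z$ frozen at $z_{t-1}$. Refine these requests simultaneously at their forecasts, with ratio $\eta_j$. For $j=h$ the forecasts are exact.
> 2. If $t$ begins an epoch, refine $(f,\tilde x)$ once more with ratio $m^{-2}$, and store the output.
> 3. Estimate $\nabla\bar\phi_t(x_t^{md})$ and $\nabla\bar\phi_t(\tilde x)$ by adding fresh debiasing terms to their last Refine outputs.
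> 4. Estimate $\nabla\bar f(\tilde x)$ by the stored output plus, with probability $1/m$, a fresh debiasing term multiplied by $m$.
> 5. Let $v_t$ be the resulting estimate of $\nabla\bar\phi_t(x_t^{md})-\nabla\bar\phi_t(\tilde x)+\nabla\bar f(\tilde x)$, and apply (6).
>
> Output $\hat x=\sum_tx_t^{ag}/N$.

### III.1 Convergence Analysis

We first bound the error of the gradient estimates.

**Lemma 1.** *Let $e\ge\eta E(\omega;x)$. Refine uses one gradient and $O(\kappa_A\log(2/\eta))$ products, and*

$$
E(\omega^+;x)\le e,\qquad\|v-\nabla\bar\phi(x)\|\le e.
$$

*The debiasing term has mean $\nabla\bar\phi(x)-v$, and its norm is always at most $3e$. It costs $O(1)$ gradients and $O(\kappa_A)$ products.*

*Proof.* The matrix $W$ is the identity on $\ker A$. It maps the range of $A^\top$ to itself with norm at most $\eta/3$. Hence $\omega^+$ is a correction.

Since $p=\Pi x+W(x-r-\Pi x)$, we have

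$$
\|\nabla\phi(p)-\nabla\phi(\Pi x)\|\le M\|p-\Pi x\|\le\tfrac\eta3M\|x-r-\Pi x\|\le e/3 .
$$

It follows that $\|Q\nabla\phi(p)-\nu\|\le E(\omega;x)$, and so $\|Qv\|\le e/3$. Both error bounds now follow from $Pv=P\nabla\phi(p)$ and $\nu^+=Q\nabla\phi(p)-Qv$.

In Debias, $\|v^{(i)}-\nabla\bar\phi(x)\|\le4^{-i}e$. The debiasing term therefore has norm at most $5\cdot2^{-J}e\le3e$. Its mean is the telescoping series $\sum_{i\ge1}(v^{(i)}-v^{(i-1)})$. Finally, $\mathbb EJ=2$. ∎

These bounds hold on every sample path. Thus the iterates of a finite run are bounded, and the expectations below are finite.

The next lemma shows that each level of snapshots costs a factor two in the number of steps, and that it traps the query point.

**Lemma 2.** *For arbitrary $z_0,\dots,z_N$ and $u$, the points $x_t^{md}$ and $\hat x$ of Algorithm 1 satisfy*

$$
a\big(\bar f(\hat x)-\bar f(u)\big)\le\sum_ta_t\langle\nabla\bar f(x_t^{md}),z_t-u\rangle+\frac{4^haL}{2N^2}\|d\|^2. \tag{7}
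$$

*For $t\ge2$ and $j=j(t)$,*

$$
a_t\|x_t^{md}-x_{t-1}^{md}\|\le\frac{4^ha}{N^2}\,N_j\,d(B_j(t)). \tag{8}
$$

*Proof.* We prove (7) for every convex $L$-smooth function, by induction on $h$. For $h=0$ we have $N=1$, $x_1^{md}=z_0$ and $\hat x=z_1$. Then (7) follows from convexity and smoothness at $z_0$.

For $h\ge1$, the $s$-th level-2 block has weight $b_s=2as/(T_1(T_1+1))$. Let $w_s=b_1+\dots+b_s$, and let $y_s$ be the weighted mean of the iterates in the first $s$ blocks. With $\theta=b_s/w_s=2/(s+1)$, the function

$$
\psi_s(z)=\bar f\big((1-\theta)y_{s-1}+\theta z\big)/\theta
$$

is convex and $\theta L$-smooth. Moreover $\nabla\psi_s(q^2)=\nabla\bar f(x_t^{md})$.

Apply the induction hypothesis to $\psi_s$ on this block, with total weight $b_s$. By convexity, its left side is at least

$$
w_s\bar f(y_s)-w_{s-1}\bar f(y_{s-1})-b_s\bar f(u).
$$

Since $b_s\theta\le4a/T_1^2$, summing over $s$ gives (7).

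For (8), the snapshots and weights of levels $i<j$ are constant on $B_j(t)$. At both steps, $q^j$ is a convex combination of iterates of this block and the iterate just before it. Hence

$$
\|x_t^{md}-x_{t-1}^{md}\|\le d(B_j(t))\prod_{i<j}\theta_i .
$$

Finally, $a_t\prod_{i<j}\theta_i\le a\prod_{i<j}(4/T_i^2)\prod_{i\ge j}(2/T_i)\le4^haN_j/N^2$. ∎

The multiplier step satisfies a standard estimate, which we prove in the appendix.

**Lemma 3.** *If $\beta>0$ and $\beta a_t^2\sigma_+^2\le1/4$ for all $t$, then for every $\lambda$,*

$$
\sum_ta_t\big[\langle v_t,z_t-x^*\rangle+g(z_t)-g(x^*)+\langle\lambda,Az_t-c\rangle\big]\le\frac{R^2}2+\frac{\|\lambda\|^2}{2\beta}-\frac38\|d\|^2 .
$$

*For $\beta=0$ the same inequality holds without the terms containing $\lambda$.*

We can now state the rate for the general problem (1).

**Theorem 1.** *Let $K=N/2^k$. Algorithm 1 uses $O(N)$ gradients of $f$ and $O(N\kappa_A(\Lambda+\lg^{(k)}N))$ products. With $a=K^2/(4L+\sigma_+K)$ and $\beta=K^2/(2a\sigma_+)^2$, for every $\gamma\ge0$,*

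$$
\mathbb E\big[f(\Pi\hat x)+g(\hat x)-f(x^*)-g(x^*)+\gamma\|A\hat x-c\|\big]\le\frac{4LR^2}{K^2}+\frac{\sigma_+(R^2+2\gamma^2)}K. \tag{9}
$$

*If $g=0$, the choice $a=K^2/(4L)$ and $\beta=0$ gives*

$$
a\,\mathbb E\big[\bar f(\hat x)-f(x^*)\big]+\tfrac1{10}\mathbb E\|d\|^2\le R^2. \tag{10}
$$

*Proof.* A step with $j(t)=j$ begins a level-$(j+1)$ block, so there are at most $N/N_{j+1}$ such steps. Each costs $O(\kappa_A(\Lambda+\ell_j))$ products. The cost bound follows from (2).

Both choices of $a$ satisfy $4^haL/N^2\le1/4$. Put

$$
e_t=\eta_{j(t)}E(\omega_{t-1};x_t^{md}),\qquad\xi_t=v_t-\nabla\bar f(x_t^{md}).
$$

By Lemma 1, $\xi_t$ has conditional mean zero and $\|\xi_t\|\le4e_t$. By (5), $a_1e_1\le R/64$. For $t\ge2$, inequalities (4) and (8), with $a_t\le2a_{t-1}$, give

$$
a_te_t\le\eta_{j(t)}a_t\big(e_{t-1}+2M\|x_t^{md}-x_{t-1}^{md}\|\big)\le\tfrac12a_{t-1}e_{t-1}+\tfrac1{128}S_t .
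$$

Take Euclidean norms over $t$ and use (3). This yields $\|(a_te_t)_t\|\le(2R+\|d\|)/64$, so

$$
2\sum_ta_t^2\|\xi_t\|^2\le\frac{R^2}{16}+\frac{\|d\|^2}{64}. \tag{11}
$$

Since $a_t\le a/K$, Lemma 3 applies. Add it to (7) with $u=x^*$, use the convexity of $g$, and maximize over $\|\lambda\|\le\gamma$. If $\Gamma$ denotes the bracket in (9), we obtain

$$
a\Gamma\le\frac{R^2}2+\frac{\gamma^2}{2\beta}-\frac14\|d\|^2-\sum_ta_t\langle\xi_t,z_t-x^*\rangle .
$$

We have $\mathbb E\langle\xi_t,z_{t-1}-x^*\rangle=0$ and $a_t\|\xi_t\|d_t\le2a_t^2\|\xi_t\|^2+d_t^2/8$. Together with (11), these give

$$
a\,\mathbb E\Gamma+\tfrac1{10}\mathbb E\|d\|^2\le R^2+\gamma^2/(2\beta).
$$

Substituting $a$ and $\beta$ proves (9). Omitting the terms with $\lambda$ proves (10). ∎

The rate (9) has two parts:

- The accelerated term contains $L$, the smoothness constant on the feasible set. A large $M$ increases only the number of products, and does so logarithmically.
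- The $1/K$ term comes from the nonsmooth regularizer. If $g$ is $\gamma\sigma_-$-Lipschitz, the left side of (9) bounds the expected objective gap at the feasible point $\Pi\hat x$.

In the strongly convex case, put $G=\bar f-f(x^*)\ge0$ and $\Phi=R^2+G(x_0)/\mu$. The analysis of Algorithm 2 is in the appendix.

**Lemma 4.** *Algorithm 2 satisfies*

$$
\mathbb E\,G(\hat x)\le\mu\Phi/100,\qquad\mathbb E\|d\|^2\le50\Phi. \tag{12}
$$

*It uses $O((n+\sqrt{n\kappa})\log^*\kappa)$ component gradients and $O(\kappa_A\sqrt\kappa\,\Lambda)$ rounds. Each round involves $O(\lg^2\kappa)$ vectors.*

Restarting gives our main upper bounds.

**Theorem 2.** *In the strongly convex case, an $\epsilon$-solution can be computed at $O(\log(1/\epsilon))$ times either of the following costs.*

*(a) For any $k\ge1$: $\ 2^k\sqrt\kappa$ gradients of $f$ and $2^k\kappa_A\sqrt\kappa\,(\Lambda+\lg^{(k)}\kappa)$ products.*

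*(b) If every $f_i$ is admissible: $\ (n+\sqrt{n\kappa})\log^*\kappa$ component gradients and $\kappa_A\sqrt\kappa\,\Lambda$ rounds.*

*All hidden constants are absolute. Part (b) applies to every admissible $f$ by taking $n=1$.*

*Proof.* For (a), run Algorithm 1 with the least power of two $N\ge20\cdot2^k\sqrt\kappa$. Then (10) implies (12). Also $\lg N=O(\max\{k,\lg\kappa\})$, which gives $\lg^{(k)}N=O(\lg^{(k)}\kappa)$. For (b), run Algorithm 2.

In both cases $\hat x$ is a convex combination of the $z_t$. Thus $\mathbb E\|\hat x-x_0\|^2\le50N\Phi$.

Call Refine$(f,\hat x,0,\eta)$ with $\eta=1/(100N)$, obtaining $(r,\nu)$. Restart from $\hat x-r$, and subtract $\langle\nu,\cdot\rangle$ from every loss. This linear term is constant on $\mathcal F$, so the problem is unchanged. By Lemma 1, (4) and (5), the new value of $R$ satisfies

$$
R_+\le2\|\Pi\hat x-x^*\|+\eta\big(4R+2\|\hat x-x_0\|\big).
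$$

Strong convexity gives $\|\Pi\hat x-x^*\|^2\le2G(\hat x)/\mu$, and $G(\hat x-r)=G(\hat x)$. Therefore

$$
\mathbb E\Phi_+\le\frac{17}\mu\mathbb E\,G(\hat x)+2\eta^2(32+400N)\Phi\le\frac\Phi2 .
$$

Initially $\Phi\le(1+\kappa/2)R^2$. Since $\epsilon\le1/(2\kappa)$, it suffices to restart $O(\log(1/\epsilon))$ times. ∎

### III.2 Discussion on the Parameters

For $k=1$, Algorithm 1 is an ordinary accelerated method. Consecutive queries differ by the whole accumulated momentum, and we filter to accuracy $1/\mathrm{poly}(N)$ at every step. Theorem 2(a) then recovers the bound of [5].

For $k=2$, the outer snapshot weight $1-2/(s_1+1)$ increases towards one, as in [1]. Old momentum now moves the query point only between blocks. This replaces $\lg\kappa$ by $\lg\lg\kappa$ and keeps the optimal order of gradients.

For any fixed $k$, the number of products is optimal once $\Lambda\ge\lg^{(k)}\kappa$. With $k=\log^*\kappa$, it is within $O(2^{\log^*\kappa})$ of optimal for all $M\ge L$.

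For distributed ERM, let $f$ be the sum of the local losses, each applied to its own copy of the model, and let $A^\top A$ be the gossip matrix. Then $M$ is the largest local smoothness constant, while $L$ and $\mu$ belong to the average loss. Applying $A^\top A$ is one exchange with neighbours. The machines need only a common random seed.

## IV. Lower Bound

We use the linear-span model of [3, 4], with $c=0$ and $x_0=0$. A method may form arbitrary linear combinations of available vectors and take gradients at them, free of charge. In one round it may apply $A^\top A$ to all available vectors. Its output must be available, and it may be randomized. Both methods of Theorem 2 belong to this class.

**Theorem 3.** *Let $\kappa\ge1024$, $\kappa_A\ge4$ and $M\ge L$. There is an instance of the strongly convex case on which every linear-span method needs*

$$
\Omega\big(\kappa_A\sqrt\kappa\,\Lambda\log(1/\epsilon)\big)
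$$

*expected rounds to find an $\epsilon$-solution. Its loss is a quadratic that is $\mu$-strongly convex on the whole space.*

*Proof.* Put

$$
\rho=\frac{\kappa_A-1}{\kappa_A+1},\qquad b=\lceil\kappa_A/4\rceil,\qquad q=1+\lfloor\log_8(M/L)\rfloor .
$$

The variable consists of $(q+2)b$ *sites* $x^{(j)}\in\ell_2$, with constraints $x^{(j+1)}-\rho x^{(j)}=0$. The operator $AA^\top$ is tridiagonal, with diagonal $1+\rho^2$ and off-diagonal $-\rho$. We may therefore take $\sigma_\pm=1\pm\rho$, whose ratio is $\kappa_A$.

Let $(u_j)$ be the unit vector proportional to $(\rho^j)$. The feasible points are $x^{(j)}=u_jw$ with $w\in\ell_2$, and they satisfy $\|x\|=\|w\|$.

Let $H$ be the first $b$ sites and $T$ the last $b$ sites. For $I\in\{H,T\}$ define

$$
p_I=\sum_{j\in I}u_j^2,\qquad w_I(x)=\frac1{p_I}\sum_{j\in I}u_jx^{(j)}.
$$

The map $w_I$ has squared norm $1/p_I$, and it returns $w$ on feasible points.

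Since $2\le\kappa_A\ln(1/\rho)\le2.05$ and $\kappa_A/4\le b\le\kappa_A/2$, we have $\rho^{2b}\in[1/8,1/2]$. Consequently

$$
p_H\ge\frac12,\qquad p_T=\rho^{2b(q+1)}p_H\ge\frac L{128M}.
$$

With $L'=L/128$, let $f(x)=\frac\mu2\|x\|^2+\psi_H(w_H(x))+\psi_T(w_T(x))$, where

$$
\psi_H(w)=\frac{L'}8\Big[(1-w_1)^2+\sum_{i\ge1}(w_{2i}-w_{2i+1})^2\Big],\qquad\psi_T(w)=\frac{L'}8\sum_{i\ge1}(w_{2i-1}-w_{2i})^2 .
$$

Both functions are convex and $(L'/2)$-smooth, and they act on disjoint sites. Thus $f$ has smoothness constant at most $\mu+M/2\le M$. On $\mathcal F$ its smoothness constant is at most $\mu+L'\le L$.

On $\mathcal F$, the optimality conditions are $\mu w_i+\frac{L'}4(2w_i-w_{i-1}-w_{i+1})=0$, with $w_0=1$. Their solution is

$$
w_i=\zeta^i,\qquad\zeta=\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}\ge\frac12,\qquad\kappa'=1+\frac\kappa{128}.
$$

In particular $\|x^*\|\ge1/2$ and $\|\nabla f(0)\|\le L'\le M\|x^*\|$. Hence $R^2\le5\|x^*\|^2$.

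Call coordinate $i$ *active* at a site if some available vector is nonzero there. Linear combinations activate nothing, and a round spreads each coordinate by at most one site. A gradient can activate coordinate 1 in $H$. Apart from this:

- it activates $2i$ or $2i+1$ in $H$ only if one of them is already active in $H$;
- it activates $2i-1$ or $2i$ in $T$ only if one of them is already active in $T$;
- it activates nothing at the other sites.

So the coordinates appear in order, alternately in $H$ and $T$. Each must cross the $qb$ intermediate sites before the next can appear. After $U$ rounds, the largest active coordinate is at most $1+U/(qb)$. Every available $x$ therefore satisfies

$$
\|x-x^*\|^2\ge\zeta^{2+2U/(qb)}\|x^*\|^2\ge\tfrac1{20}\,\zeta^{2U/(qb)}R^2 .
$$

By Jensen's inequality, an $\epsilon$-solution requires

$$
\mathbb EU\ge\frac{qb\,\ln(1/(20\epsilon))}{2\ln(1/\zeta)}.
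$$

The result follows from $q\ge\Lambda/3$, $b\ge\kappa_A/4$, $\ln(1/\zeta)\le3/\sqrt{\kappa'}$ and $\epsilon\le1/2048$. ∎

## V. Conclusion

For losses that are strongly convex only on the feasible set, the optimal number of rounds among linear-span methods is $\Theta(\kappa_A\sqrt\kappa\log(2M/L)\log(1/\epsilon))$. Assuming convexity everywhere does not reduce it. When products are counted one by one, nested snapshots reach this bound up to a factor $2^{\log^*\kappa}$. We do not know whether that factor is necessary when $M/L$ is bounded. We also do not know whether the factor $\log^*\kappa$ can be removed from the gradient count in Theorem 2(b).

## VI. Appendix

### VI.1 Proof of Lemma 3

Write $\varrho_t=Az_t-c=A(z_t-x^*)$. Note that $a_t\lambda_{t-1}=a_t\lambda_t-\delta_t$. By the optimality of the proximal step, the $t$-th term on the left side of the lemma is at most

$$
\tfrac12\big(\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2-d_t^2\big)+a_t\langle\lambda-\lambda_t,\varrho_t\rangle+\langle\delta_t-\delta_{t-1},\varrho_t\rangle .
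$$

The multiplier update gives

$$
a_t\langle\lambda-\lambda_t,\varrho_t\rangle=\frac1{2\beta}\big(\|\lambda-\lambda_{t-1}\|^2-\|\lambda-\lambda_t\|^2-\|\lambda_t-\lambda_{t-1}\|^2\big).
$$

Set $z_{N+1}=x^*$. Summation by parts and $\beta a_t^2\sigma_+^2\le1/4$ give

$$
\sum_t\langle\delta_t-\delta_{t-1},\varrho_t\rangle=\sum_t\langle\delta_t,A(z_t-z_{t+1})\rangle\le\sum_t\Big(\frac{\|\lambda_t-\lambda_{t-1}\|^2}{2\beta}+\frac{\|z_t-z_{t+1}\|^2}8\Big).
$$

Summing over $t$ proves the claim. If $\beta=0$, then $\lambda_t=\delta_t=0$, and the first display with $\lambda=0$ suffices. ∎

### VI.2 Proof of Lemma 4

**Forecast errors.** Fix a request of step $t$. Let $y^j$ be the forecast of its point at the start of $B_j(t)$. Then $y^1=x_0$, and $y^{h+1}$ is the true point.

The two $z$-sequences defining $y^j$ and $y^{j+1}$ agree before $B_j(t)$. Within that block they differ by at most $d(B_j(t))$. By (6), the largest discrepancy among the points $x^{md}$, $x^{ag}$ and $\tilde x$ grows by at most $\alpha_2d(B_j(t))$ per step. Hence

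$$
\|y^{j+1}-y^j\|\le\alpha_2N_j\,d(B_j(t)).
$$

Apply (4), (5) and Lemma 1 successively for $j=1,\dots,h$. After line 1 of step $t$, both the correction and the gradient estimate of this request have error at most

$$
e_t=4MR\,\eta_1+\sum_{j\le h}2M\eta_j\alpha_2N_j\,d(B_j(t)).
$$

Substituting the parameters gives $ae_t=\sqrt\kappa R/(64N^3)+S_t/256$. By (3), $\|(ae_t)_t\|\le(2R+\|d\|)/64$.

Write $v_t=\nabla\bar f(x_t^{md})+\chi_t+\xi_t$. Here $\chi_t$ is the sampling error, and $\xi_t$ is the total error in estimating the three gradients.

Each of the two minibatch requests contributes at most $4e_t$ to $\|\xi_t\|$. In an epoch beginning at $t_0$, the full-gradient request contributes at most $4e_{t_0}/m$ at each of its $m$ steps. Thus $\|(a\|\xi_t\|)_t\|\le12\|(ae_t)_t\|$, and

$$
2a^2\sum_t\|\xi_t\|^2\le\tfrac9{16}R^2+\tfrac9{64}\|d\|^2. \tag{13}
$$

Different requests have separate corrections, so $\phi_t$ does not influence $z_0,\dots,z_{t-1}$. Therefore $\chi_t$ and $\xi_t$ have mean zero, given the minibatches and coins of earlier steps.

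**One step.** Let

$$
D_t=\bar f(\tilde x)-\bar f(x_t^{md})-\langle\nabla\bar f(x_t^{md}),\tilde x-x_t^{md}\rangle .
$$

Every convex $L$-smooth function $\psi$ on the whole space satisfies [12, Theorem 2.1.5]

$$
\|\nabla\psi(y)-\nabla\psi(x)\|^2\le2L\big(\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\big).
$$

Applying this to the $\bar f_i$, as in [1, Lemma 1], bounds the conditional mean of $\|\chi_t\|^2$ by $2LD_t/m$.

Smoothness and convexity of $\bar f$ give

$$
G(x_t^{ag})\le\alpha_1G(x_{t-1}^{ag})+\alpha_3G(\tilde x)-\alpha_3D_t+\alpha_2\langle\nabla\bar f(x_t^{md}),z_t-x^*\rangle+\frac{L\alpha_2^2}2d_t^2 .
$$

The update of $z_t$ and Young's inequality give

$$
a\,\mathbb E\langle\nabla\bar f(x_t^{md}),z_t-x^*\rangle\le\mathbb E\Big[\tfrac12\|z_{t-1}-x^*\|^2-\tfrac12\|z_t-x^*\|^2-\tfrac14d_t^2+2a^2\big(\|\chi_t\|^2+\|\xi_t\|^2\big)\Big].
$$

Multiply the first inequality by $a/\alpha_2=1/(2\mu)$ and insert the second. The terms with $D_t$ cancel, because $4a^2L/m=a\alpha_3/\alpha_2$. The coefficient of $d_t^2$ is $-\frac14+\frac1{16}=-\frac3{16}$.

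**Summation.** Each new snapshot is the mean of the preceding epoch, and $G$ is convex and nonnegative. Hence

$$
\sum_t\big[G(x_t^{ag})-\alpha_1G(x_{t-1}^{ag})-\alpha_3G(\tilde x)\big]\ge\alpha_2NG(\hat x)-\tfrac32G(x_0).
$$

Using (13), we conclude that

$$
aN\,\mathbb E\,G(\hat x)+\tfrac3{64}\mathbb E\|d\|^2\le\tfrac{17}{16}R^2+\frac3{4\mu}G(x_0)\le2\Phi .
$$

Since $aN=N/(4\mu\sqrt\kappa)\ge200/\mu$, this proves (12).

**Cost.** The simultaneous calls at the start of a level-$(j+1)$ block take $O(\kappa_A(\Lambda+\ell_j))$ rounds. They involve at most $3N_2=O(\lg^2\kappa)$ requests. There are $N/N_{j+1}$ such blocks. By (2) and $\sum_j1/N_{j+1}\le2$, line 1 takes $O(\kappa_AN\Lambda)$ rounds in total. The other lines add $O(\kappa_A\lg m)$ rounds per epoch and $O(\kappa_A)$ per step.

Each request uses $h+O(1)$ gradients of its function in expectation. The number of component gradients is therefore

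$$
O\big(h(Nm+nN/m)\big)=O\big((n+\sqrt{n\kappa})\log^*\kappa\big).\qquad∎
$$
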